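\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\yb}{\overline{y}}
\newcommand{\yt}{\widetilde{y}}
\newcommand{\ut}{\widetilde{u}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Sharp accuracy and quasi-optimal finite elements for tracking smooth
nondegenerate boundary targets on Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tracking of a boundary target by a distributed $L^2$ control for
the homogeneous Neumann problem for $I-\Delta$ on an arbitrary bounded
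Lipschitz domain in $\R^d$. Suppose that the target is the nonzero trace of a
smooth function whose gradient does not vanish on the boundary and, if $d\ge3$,
is transversal to it. For all regularization parameters $0<\varrho\le1$, the
minimum of the cost functional is then equivalent to a square function of the
Jones $\beta$-numbers of the boundary, truncated at the scale
$h=\varrho^{1/3}$. For $0<s<1$, the tracking error is $O(h^{1+s})$ if and only
if the unit normal belongs to $B^s_{2,\infty}$, and the target is reachable if
and only if the normal belongs to $H^{1/2}$. For the same targets, continuous
finite elements of mesh size $h$ produce a control that minimizes the exact
cost functional up to a constant factor. This covers quasi-uniform meshes of
polytopes and, with exact integration, Cartesian grids on every bounded
Lipschitz domain.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary
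$\Gamma$ and outer unit normal $n$. Given $\yb\in L^2(\Gamma)$ and
$0<\varrho\le1$, we seek the control $u_\varrho\in L^2(\Omega)$ that minimizes
\begin{equation}\label{cost}
 J_\varrho(u)=\frac12\,\|y-\yb\|_{L^2(\Gamma)}^2
 +\frac{\varrho}{2}\,\|u\|_{L^2(\Omega)}^2 ,
\end{equation}
where the state $y\in H^1(\Omega)$ is the weak solution of
\begin{equation}\label{state}
 -\Delta y+y=u\quad\text{in }\Omega,\qquad \partial_ny=0\quad\text{on }\Gamma .
\end{equation}
The optimal state is denoted by $y_\varrho$. Mardal, Nielsen and Nordaas
\cite{MNN} treated this problem with $C^1$ elements, assuming $H^2$ regularity;
see also \cite{MST}. Our starting point is the paper \cite{LLSY} of Langer,
L\"oscher, Steinbach and Yang. They measure the control in the energy norm and
balance $\varrho$ against the mesh size on the cube, using tensor product basis
functions with vanishing normal derivative. They observe the order $2$ for one
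smooth target but only $3/2$ for another, and they leave general meshes open.
This raises two questions. How well can a target be tracked on a given domain
at a given cost? And do simple finite elements attain this optimum?

We keep the $L^2$ norm because we want the control to be distributed. The
states of $L^2$ controls are dense in $H^1(\Omega)$. With the energy norm, the
infimum is therefore attained by the solution of $-\Delta y+y=0$,
$y+\varrho\,\partial_ny=\yb$, whose control is a layer on $\Gamma$.

We answer both questions for smooth targets that are nondegenerate on $\Gamma$.
Here $\yb\in C^\infty(\R^d)$ is called \emph{nondegenerate} at $x\in\Gamma$ if
$\nabla\yb(x)\ne0$ and, in the case $d\ge3$, $\Gamma$ is near $x$ a Lipschitz
graph over the hyperplane orthogonal to $\nabla\yb(x)$. Examples are the
nonconstant linear functions if $d=2$, and $|x-x_0|^2$ if $\Omega$ is
star-shaped with respect to a ball centered at $x_0$. The flatness of $\Gamma$
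is measured by the $L^2$ version of the numbers of Jones \cite{Jones},
\[
 \beta(x,r)=\inf_{\Pi}\Big(r^{-d-1}\int_{\Gamma\cap B(x,r)}\dist(z,\Pi)^2\,ds_z
 \Big)^{1/2},
\]
where $\Pi$ runs over all hyperplanes. If such a target has a nonzero trace, we
prove
\begin{equation}\label{law}
 J_\varrho(u_{\varrho h})\simeq J_\varrho(u_\varrho)\simeq
 \varrho\,\Big(1+\int_h^1\!\!\int_\Gamma\beta(x,r)^2\,ds_x\,\frac{dr}{r^2}\Big),
 \qquad \varrho=h^3 ;
\end{equation}
see Theorems \ref{main} and \ref{fem}. The control $u_{\varrho h}$ is computed
with continuous piecewise linear or multilinear functions of mesh size $h$, and
$J_\varrho(u_{\varrho h})$ is evaluated with its exact state. The method needs
no $H^2$ regularity, no mesh grading, and no constraint on the normal
derivative. Corollary \ref{rates} shows that the orders of the regularization
error between $h$ and $h^2$ correspond exactly to the Besov regularity of $n$.

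The closest earlier results are the following. That $n\in H^{1/2}(\Gamma)$
suffices for reaching every smooth target follows from the trace theorem for
$H^2(\Omega)$; see \cite{MMS}. That theorem does not give the converse, since
states need not belong to $H^2(\Omega)$. Our lower bound uses the Newtonian
potential of $\Omega$ instead. The idea of comparing its derivatives with
$\beta$-numbers is due to Cruz and Tolsa \cite{CT} and to Tolsa \cite{Tolsa},
who bounded the Besov norms of $n$ by the Beurling transform of a planar domain
with small Lipschitz constant. We need a bound at each scale, in terms of one
directional derivative, and for any Lipschitz constant. Its proof borrows the
boundary Harnack argument of \cite{AC} and the compactness method used for free
boundaries; see, e.g., \cite{Monneau}.

Throughout, $h=\varrho^{1/3}$. The constant $c$ may depend on $\Omega$, on fixed
exponents and subsets of $\Gamma$, and on the target if this is assumed to be
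smooth. It never depends on $h$. We write $a\simeq b$ for $b/c\le a\le cb$.

\section{Regularization error for general targets}

Let $A=I-\Delta$, let $\chi$ be the indicator function of $\Omega$, let $\Phi$
be the fundamental solution of $\Delta$, and let $\cD g=\Phi*\Div(g\,n\,ds)$ be
the double layer potential. For $v\in H^1(\Omega)$ with $\Delta v\in L^2(\Omega)$
and $\partial_nv\in L^2(\Gamma)$, Green's formula reads
\begin{equation}\label{green}
 \Delta(\chi v)=\chi\,\Delta v-\partial_nv\,ds-\Div(v\,n\,ds)
 \quad\text{in }\R^d .
\end{equation}
Define $S:L^2(\Omega)\to L^2(\Gamma)$ by $Su=y|_\Gamma$. Its adjoint maps $\phi$
to the solution $p=S^*\phi$ of $Ap=0$, $\partial_np=\phi$. For real $s$, the
space $H^s(\Omega)$ is defined by restriction from $\R^d$, and
$\cH^s=\{p\in H^s(\Omega):Ap=0\}$. We write $\cN$ for the nontangential maximal
function, and we use three known results on Lipschitz domains.

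\begin{itemize}
\item[(F1)] $S^*$ maps $L^2(\Gamma)$ onto $\cH^{3/2}$. For $p=S^*\phi$ we have
$\|\cN\nabla p\|_{L^2(\Gamma)}\le c\|\phi\|_{L^2(\Gamma)}$ and
$\|p\|_{H^{k+1/2}(\Omega)}\simeq\|p\|_{H^k(\Gamma)}\simeq\|\phi\|_{H^{k-1}(\Gamma)}$
for $k=0,1$; see \cite{BGM,JK,MT}.
\item[(F2)] $\|\cN\cD g\|_{L^2(\Gamma)}\le c\|g\|_{L^2(\Gamma)}$ on either side
of $\Gamma$, and $\|\cD g\|_{H^{3/2}(\Omega)}\le c\|g\|_{H^1(\Gamma)}$; see
\cite{JK,Verchota}.
\item[(F3)] $\|z\|_{H^{2+\tau}(\Omega)}\le c\|\Delta^2z\|_{H^{\tau-2}(\Omega)}$
for $z\in H^2_0(\Omega)$ and $0\le\tau<1/2$; see \cite{AP,MM}.
\end{itemize}

The operator $SS^*$ is compact and injective. Hence there is an orthonormal
basis $(\psi_i)$ of $L^2(\Gamma)$ with $SS^*\psi_i=\lambda_i^{-3}\psi_i$ and
$\lambda_i\to\infty$. With $g_i=\langle g,\psi_i\rangle_\Gamma$, let $X^\sigma$
be the Hilbert scale with the norms
$\|g\|_\sigma^2=\sum_i\lambda_i^{2\sigma}g_i^2$. Then $X^0=L^2(\Gamma)$, the
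range of $S$ is $X^{3/2}$, and
\[
 \|Su\|_{3/2}\le\|u\|_{L^2(\Omega)},\qquad
 \|S^*\phi\|_{L^2(\Omega)}=\|\phi\|_{-3/2}.
\]

\begin{lemma}\label{scale}
We have $X^{\pm1}=H^{\pm1}(\Gamma)$ with equivalent norms. For $0\le\tau<1/2$,
the map $S:H^\tau(\Omega)\to X^{3/2+\tau}$ is bounded and has a bounded right
inverse.
\end{lemma}

\begin{proof}
By \cite{Rychkov}, there is an extension operator $E$ that is bounded from
$H^s(\Omega)$ to $H^s(\R^d)$ for all real $s$. With $A^{-1}$ taken on $\R^d$,
the map $v\mapsto v-(A^{-1}EAv)|_\Omega$ is a bounded projection of
$H^s(\Omega)$ onto $\cH^s$ for all $s$. Thus the $\cH^s$ form an interpolation
scale, and $\cH^{3/2}$ is dense in $\cH^0$. The isomorphism
$S^*:X^0\to\cH^{3/2}$ therefore extends to an isometry of $X^{-3/2}$ onto
$\cH^0$. By interpolation, $S^*:X^{s-3/2}\to\cH^s$ is an isomorphism for
$0\le s\le3/2$. The case $s=1/2$, (F1), and duality give the first claim.

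The case $s=\tau$ shows that $S$ maps $\cH^\tau$ isomorphically onto
$SS^*X^{\tau-3/2}=X^{3/2+\tau}$. For general $u\in H^\tau(\Omega)$, let
$z\in H_0^2(\Omega)$ solve $A^2z=Au$. Since $\Delta^2z=Au+2\Delta z-z$, (F3)
gives $\|z\|_{H^{2+\tau}(\Omega)}\le c\|u\|_{H^\tau(\Omega)}$. Now
$u-Az\in\cH^\tau$ and $SAz=0$, so $S$ is bounded on $H^\tau(\Omega)$.
\end{proof}

\noindent
For $\sigma>0$ we introduce
\begin{equation}\label{Kdef}
 K_\sigma(h)^2=\min_{g\in X^\sigma}
 \big(\|\yb-g\|_0^2+h^{2\sigma}\|g\|_\sigma^2\big)
 =\sum_i\frac{(h\lambda_i)^{2\sigma}\,\yb_i^2}{1+(h\lambda_i)^{2\sigma}}
 \simeq\sum_i\min\{1,h\lambda_i\}^{2\sigma}\,\yb_i^2 .
\end{equation}
The optimality condition gives $\yb-Su_\varrho=\varrho(\varrho+SS^*)^{-1}\yb$,
and consequently
\begin{equation}\label{JK}
 2J_\varrho(u_\varrho)=K_{3/2}(h)^2,\qquad
 \|y_\varrho-\yb\|_{L^2(\Gamma)}\simeq K_3(h).
\end{equation}
For $0<\mu<\sigma$, summation over dyadic blocks shows that
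$K_\sigma(h)=O(h^\mu)$ is equivalent to
$\sum_{\lambda_i>1/h}\yb_i^2=O(h^{2\mu})$. This condition does not involve
$\sigma$, so
\begin{equation}\label{tail}
 \|y_\varrho-\yb\|_{L^2(\Gamma)}=O(h^\mu)\iff K_\sigma(h)=O(h^\mu),
 \qquad 0<\mu<\sigma\le3 .
\end{equation}
Taking $\sigma=1$, we see that the error is $O(h^\mu)$, $0<\mu<1$, exactly when
$\yb$ belongs to
$B^\mu_{2,\infty}(\Gamma)=(L^2(\Gamma),H^1(\Gamma))_{\mu,\infty}$. Below the
first order, the shape of $\Gamma$ therefore plays no role.

Let $Q$ be the orthogonal projection onto the span of the $\psi_i$ with
$\lambda_i\le1/h$, and put $\tn{g}=\|(I-Q)g\|_0+h\|Qg\|_1$. Then
$\tn g\le2\|g\|_0$ and $\tn\yb\simeq K_1(h)$. By \eqref{Kdef},
\begin{equation}\label{Kup}
 K_\sigma(h)\le c\,\big(\tn{\yb-g}+h^\sigma\|g\|_\sigma\big)
 \quad\text{for }g\in X^\sigma,\ \sigma\ge1 .
\end{equation}

\section{Two-sided estimates for smooth targets}\label{smooth}

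In this section, $\yb\in C^\infty(\R^d)$, $0\le\tau<1/2$, and
$\sigma=3/2+\tau$. For compact $G\subset\Gamma$ we set
\[
 \cB_\sigma(h,G)^2=h^{2\sigma}\Big(1+\int_h^1\!\!\int_G\beta(x,r)^2\,ds_x\;
 r^{1-2\sigma}\,dr\Big).
\]
A \emph{chart} consists of Cartesian coordinates $x=(x',x_d)$, a function $f$ on
$\R^{d-1}$ with Lipschitz constant at most $L$, where $L\ge1$, and a ball
centered on $\Gamma$ in which $\Omega=\{x_d>f(x')\}$. We always work in a much
smaller concentric ball and with small radii. With $\ell$ running over the
affine functions, let
\[
 b(x',r)=\min_\ell\Big(r^{-d-1}\int_{|z'-x'|<r}|f-\ell|^2\,dz'\Big)^{1/2}.
\]
Then $b\le c$, and $b(x',r)\le c\,b(x',R)$ for $r\le R\le2r$. The same holds for
$\beta$. Moreover,
\begin{equation}\label{bbeta}
 \beta(x,r)\le c\,b(x',r),\qquad b(x',r)\le c\,\beta(x,2Lr)
 \qquad\text{for }x=(x',f(x')).
\end{equation}
For the second inequality, let $\nu$ be the unit normal of $\Pi$. If
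$|\nu_d|\ge1/(4L)$, the distance and the vertical distance to $\Pi$ are
comparable. Otherwise the signed distance from $(z',f(z'))$ to $\Pi$ grows with
slope at least $1/2$ in the direction of $\nu'$. The normalized integral in the
definition of $\beta$ is then at least $1/c$.

The upper bound rests on a function that has the desired Cauchy data on a
smoothed boundary. It is built from a regularized distance, a classical device;
see \cite{Necas}.

\begin{lemma}\label{comparison}
For small $h$ there is $\yt\in C^\infty(\R^d)$ such that, with
$\cB=\cB_\sigma(h,\Gamma)$ and $\ut=A\yt$,
\begin{align}
 \|\yt-\yb\|_{L^2(\Gamma)}+h^\sigma\|\yt\|_{H^{2+\tau}(\Omega)}&\le c\,\cB,
 \label{c1}\\
 |\langle\partial_n\yt,q\rangle_\Gamma|&\le c\,\cB\,
 \big(\|q\|_{H^1(\Gamma)}+h^{-1}\|q\|_{L^2(\Gamma)}\big)
 \quad\text{for }q\in H^1(\Gamma),\label{c2}\\
 \tn{\yb-S\ut}&\le c\,\cB .\label{c3}
\end{align}
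\end{lemma}

\begin{proof}
By a partition of unity near $\Gamma$, we may assume that $\yb$ is supported in
the small ball of one chart. Let $\zeta\ge0$ be an even mollifier supported in
the unit ball of $\R^{d-1}$. Put
\[
 r(t)=\sqrt{t^2+h^2},\qquad
 F(x',t)=2Lt+\int\zeta(z')\,f(x'+r(t)z')\,dz',\qquad f_h=F(\cdot,0).
\]
Since $L\le\partial_tF\le3L$ and $|\nabla'F|\le L$, the equation $x_d=F(x',t)$
defines a smooth function $t=t(x)$ with $|\nabla t|\simeq1$. The mollification
reproduces affine functions. Subtracting the best one and differentiating the
kernel, we get $|D^kF|\le c\,r^{1-k}b(x',r)$ for $2\le k\le4$, where $r=r(t)$.
As $b\le c$, implicit differentiation gives the same bound for $D^kt$. Define
\[
 \yt=\yb-t\,\frac{\nabla t\cdot\nabla\yb}{|\nabla t|^2}.
\]
On the graph of $f_h$, where $t=0$, the normal derivative of $\yt$ vanishes.
From $|t|\le r$ we obtain
\begin{equation}\label{pointwise}
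 |\nabla\yt|\le c,\qquad
 |D^2\yt|+r\,|D^3\yt|\le c\,\big(1+b(x',r)/r\big)\le c/h .
\end{equation}
The function $r(t(x))$ is positive and Lipschitz, and it is bounded on the
support of $\yt$. For $w=D^2\yt$ this implies
\[
 \|w\|_{H^\tau(\R^d)}^2\le c\int r^{-2\tau}\big(|w|^2+r^2|\nabla w|^2\big)\,dx .
\]
Indeed, split the Slobodeckij integral where $|x-z|$ equals a small multiple of
$r(t(x))$. Estimate $w(x)-w(z)$ by the gradient in the near part and by
$|w(x)|+|w(z)|$ in the far part. We now insert \eqref{pointwise}, pass to the
variables $(x',t)$, and use $r\le|t|+h\le2r$, $\tau<1/2$, and \eqref{bbeta}.
This gives $h^\sigma\|\yt\|_{H^{2+\tau}(\Omega)}\le c\,\cB$.

The integral of $|f-f_h|^2$ over $|z'-x'|<h$ is at most
$c\,h^{d+1}b(x',2h)^2$. Integrating in $x'$ and comparing $2h$ with the radii in
$(2h,4h)$, we find
\begin{equation}\label{ffh}
 \|f-f_h\|_{L^2}\le c\,\cB
\end{equation}
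on the projection of the support of $\yb$. Since
$|\yt-\yb|\le c|t|\le c|f-f_h|$ on $\Gamma$, \eqref{c1} follows.

Differentiation of the first integral below, together with the Neumann
condition on the graph of $f_h$, shows that on $\Gamma$
\[
 \partial_n\yt\,ds=\Big(\Div'\!\int_{f_h}^{f}\nabla'\yt\,dx_d
 -\int_{f_h}^{f}\Delta\yt\,dx_d\Big)\,dx' .
\]
Integration by parts, \eqref{pointwise}, and \eqref{ffh} give \eqref{c2}.

The state of $\ut$ is $\yt-S^*\partial_n\yt$. For $p=S^*\phi$, \eqref{c2}, (F1),
and Lemma \ref{scale} therefore yield
\[
 |\langle\yt-S\ut,\phi\rangle_\Gamma|=|\langle\partial_n\yt,p\rangle_\Gamma|
 \le c\,\cB\,\big(\|\phi\|_0+h^{-1}\|\phi\|_{-1}\big).
\]
Testing separately with $\phi$ in the ranges of $Q$ and $I-Q$, we get
$\tn{\yt-S\ut}\le c\,\cB$. Together with \eqref{c1}, this proves \eqref{c3}.
\end{proof}

\noindent
For the lower bound we use the field $V=\nabla\Phi*\chi$, which satisfies
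$\Delta V=\nabla\chi=-n\,ds$. There is a constant $M=M(d)$ such that
\begin{equation}\label{zyg}
 \min_\ell\,\sup_B|V-\ell|\le Mr\quad\text{for every ball $B$ of radius $r$}.
\end{equation}
In fact, the part of $\chi$ inside $2B$ contributes at most $cr$, and the
contribution of the rest has second derivatives bounded by $c/r$ on $B$. In
particular, $V$ is locally H\"older continuous with every exponent below one.
For a point $x\in\Gamma$ in a chart, let
\[
 Z_r=\{z:|z'-x'|<r,\ |z_d-x_d|<10Lr\},\qquad
 Z_r^\pm=Z_r\cap\{\pm(z_d-f(z'))>0\}.
\]
We measure the distance of a function $w$ from the affine functions on the
exterior side by
\[
 [w]_r^2=r^{-d-2}\int_{Z_r^-}|w|^2\,dz
 +r^{-d-1}\int_{\Gamma\cap Z_r}|w|^2\,ds,\qquad
 \delta(w;x,r)=\min_\ell\,[w-\ell]_r .
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{key}
Let $0<\gamma<1$, and let $\Omega\cap Z_{r_0}=Z_{r_0}^+$. Let $\xi$ be a unit
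vector, with $|\xi-e_d|\le1/(100L)$ if $d\ge3$. Then, for $0<r\le r_0/4$,
\[
 b(x',r)\le c\,\Big(\frac r{r_0}\Big)^\gamma
 +c\int_r^{r_0}\Big(\frac rR\Big)^\gamma\delta(\xi\cdot V;x,R)\,\frac{dR}R ,
\]
where $c$ depends only on $d$, $L$, and $\gamma$.
\end{lemma}

\begin{theorem}\label{main}
Let $\yb\in C^\infty(\R^d)$ have a nonzero trace on $\Gamma$, and let
$G\subset\Gamma$ be a compact, possibly empty, set on which $\yb$ is
nondegenerate. For $3/2\le\sigma<2$ and $0<h\le1$,
\[
 c^{-1}\,\cB_\sigma(h,G)\le K_\sigma(h)\le c\,\cB_\sigma(h,\Gamma).
\]
In particular, the second equivalence in \eqref{law} holds if $G=\Gamma$.
\end{theorem}

\begin{proof}
Some $\yb_i$ is nonzero, so $K:=K_\sigma(h)\ge h^\sigma/c$. It suffices to
consider small $h$. The upper bound follows from \eqref{Kup} with $g=S\ut$ and
Lemmas \ref{scale} and \ref{comparison}.

For the lower bound, we first transfer the tracking problem to the exterior of
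$\Omega$. By Lemma \ref{scale} we can write
\[
 \yb=g_0+Su\ \text{ on }\Gamma,\qquad
 \|g_0\|_{L^2(\Gamma)}+h^\sigma\|u\|_{H^\tau(\Omega)}\le cK .
\]
We may assume that $\yb$ has compact support. Let $y$ be the state of $u$ and
$v=\yb-y$, so that $v|_\Gamma=g_0$ and
$-\partial_nv\,ds=\nabla\yb\cdot\nabla\chi$. Put
$U=\nabla\yb\cdot V-\chi v-\cD g_0$. By \eqref{green}, the layers on $\Gamma$
cancel in $\Delta U$, and
\[
 U=\Phi*\big(2D^2\yb:\nabla V+V\cdot\nabla\Delta\yb-\chi\,(\Delta\yb+u-y)\big).
\]
Extension by zero is bounded on $H^\tau(\Omega)$ because $\tau<1/2$. In
particular, $V\in H^{1+\tau}_{\rm loc}(\R^d)$. For a fixed large ball $B$ we
conclude that
\begin{equation}\label{split}
 \nabla\yb\cdot V=U+\cD g_0\ \text{ outside }\overline\Omega,\qquad
 \|U\|_{H^{2+\tau}(B)}\le c\,(1+\|u\|_{H^\tau(\Omega)})\le c\,h^{-\sigma}K .
\end{equation}

Fix $x_0\in G$ and a chart at $x_0$. If $d\ge3$, choose it with $e_d$ parallel to
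$\nabla\yb(x_0)$. Fix $\gamma\in(\sigma-1,1)$. For $x$ in a neighborhood
$G_0\subset\Gamma$ of $x_0$, Lemma \ref{key} applies with
$\xi=\pm\nabla\yb(x)/|\nabla\yb(x)|$ and a fixed $r_0$. The function
$(\nabla\yb-\nabla\yb(x))\cdot V$ differs from an affine function by
$O(R^{1+\gamma})$ on $Z_R$, since $V$ is H\"older continuous. Hence
\[
 \delta(\xi\cdot V;x,R)\le c\,\big(R^\gamma+\delta(\cD g_0;x,R)+\delta(U;x,R)\big).
\]
As $\gamma>\sigma-1$, Lemma \ref{key}, \eqref{bbeta}, and Hardy's inequality
give
\begin{equation}\label{hardy}
 h^{-2\sigma}\cB_\sigma(h,G_0)^2\le c+c\int_h^{r_0}\!\!\int_{G_0}
 \big(\delta(\cD g_0;x,R)^2+\delta(U;x,R)^2\big)\,ds_x\,R^{1-2\sigma}dR .
\end{equation}
By (F2), the integral of $\delta(\cD g_0;x,R)^2$ over $G_0$ is at most
$cR^{-2}\|g_0\|_{L^2(\Gamma)}^2$. Its contribution to \eqref{hardy} is thus at
most $c\,h^{-2\sigma}K^2$.

For $U$, let $q=2d/(d+2)$ and $t=|z_d-f(z')|$. We apply the Bramble--Hilbert
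lemma, the embedding $W^{2,q}\subset H^1$, the trace theorem, and then
H\"older's inequality:
\[
 \delta(U;x,R)^2\le cR^2\Big(R^{-d}\int_{Z_R}|D^2U|^q\,dz\Big)^{2/q}
 \le cR^{2-d}\int_{Z_R}|D^2U|^2\,(t/R)^{1/d}\,dz .
\]
A given $z$ lies in $Z_R$ only if $R\ge t/(11L)$, and only for a set of $x$ of
measure at most $cR^{d-1}$. By Fubini's theorem, the contribution of $U$ to
\eqref{hardy} is at most
\[
 c\int_B t^{-2\tau}|D^2U|^2\,dz\le c\,\|U\|_{H^{2+\tau}(B)}^2
 \le c\,h^{-2\sigma}K^2 .
\]
Here the integral is restricted to the chart, and we used the fractional Hardy
inequality \cite[Section 1.4.4]{Grisvard} and \eqref{split}. Hence
$\cB_\sigma(h,G_0)\le cK$. Finitely many sets $G_0$ cover $G$.
\end{proof}

\begin{corollary}\label{rates}
For $0<s<1$, the following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $n\in B^s_{2,\infty}(\Gamma)$;
\item[\rm(b)] $\|y_\varrho-\yb\|_{L^2(\Gamma)}=O(\varrho^{(1+s)/3})$ for every
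$\yb\in C^\infty(\R^d)$;
\item[\rm(c)] this rate holds for the $d$ targets $x_1,\dots,x_d$.
\end{itemize}
They also follow if the rate holds for one smooth target that has a nonzero
trace and is nondegenerate on all of $\Gamma$. All of this remains true if {\rm
(a)} is replaced by $n\in H^{1/2}(\Gamma)$ and the rate by reachability, that
is, by $\yb|_\Gamma\in S(L^2(\Omega))$.
\end{corollary}

\begin{proof}
In a chart, $n$ is a bi-Lipschitz function of $\nabla f$. We use the description
of Besov spaces by local polynomial approximation \cite{Dorronsoro},
\cite[Section 3.5.1]{Triebel}. Locally, $f\in B^{1+s}_{2,\infty}$ is equivalent
to $\|b(\cdot,r)\|_{L^2}=O(r^s)$, and $f\in H^{3/2}$ is equivalent to
$\int_0\|b(\cdot,r)\|_{L^2}^2\,r^{-2}dr<\infty$. Choose $\sigma\in[3/2,2)$ with
$\sigma>1+s$. By \eqref{bbeta}, (a) means that
$\cB_\sigma(h,\Gamma)=O(h^{1+s})$, and $n\in H^{1/2}(\Gamma)$ means that
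$\cB_{3/2}(h,\Gamma)=O(h^{3/2})$.

By \eqref{tail}, the rate means that $K_\sigma(h)=O(h^{1+s})$. By \eqref{Kdef},
reachability means that $K_{3/2}(h)=O(h^{3/2})$. Theorem \ref{main} now gives
(a)$\Rightarrow$(b) and the statement on a single target. For
(c)$\Rightarrow$(a), note that the rate and reachability pass to linear
combinations. In each chart, the linear function with gradient $e_d$ is
nondegenerate, and finitely many charts cover $\Gamma$.
\end{proof}

\section{Finite element discretization on general and tensor product meshes}

Let $Y_h$, for small $h$, be finite-dimensional spaces of Lipschitz functions on
$\overline\Omega$ with the following two properties.
\begin{itemize}
\item[(A1)] For every $v\in H^2(\Omega)$ there is $v_h\in Y_h$ with
\[
 \|v-v_h\|_{H^1(\Omega)}+h^{1/2}\|v-v_h\|_{H^1(\Gamma)}\le c\,h\,\|v\|_{H^2(\Omega)}.
\]
\item[(A2)] $\|v_h\|_{H^1(\Gamma)}\le c\,h^{-1/2}\|v_h\|_{H^1(\Omega)}$ for all
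$v_h\in Y_h$.
\end{itemize}
Both are standard for continuous piecewise linear functions on quasi-uniform
meshes of a polytope.

On an arbitrary Lipschitz domain, they hold for the extended multilinear
splines of \cite{HRW,BVM} on a Cartesian grid of width $h$. The unknowns are the
values at the vertices of the cells contained in $\overline\Omega$. The
remaining nodal values are extrapolated from a nearest such cell. For a cell $T$
near $\Gamma$, all cells that determine $v_h|_T$ lie in a set
$\omega_T=Z^+_{ch}$, which is star-shaped with respect to a ball of radius
comparable to $h$. Poincar\'e's inequality gives
$\|\nabla v_h\|_{L^\infty(T)}\le c\,h^{-d/2}\|\nabla v_h\|_{L^2(\omega_T)}$, and
(A2) follows. For (A1), take each unknown from the $L^2$ projection of $v$ on an
adjacent interior cell. This reproduces affine functions, so the
Bramble--Hilbert lemma and the scaled trace inequality on $\omega_T$ apply.

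Let $R_h$ be the $H^1(\Omega)$-orthogonal projection onto $Y_h$, and let
$S_hu=(R_hy)|_\Gamma$, where $y$ is the state of $u$. The discrete control
$u_{\varrho h}$ is the minimizer over $L^2(\Omega)$ of
\[
 J_{\varrho h}(u)=\frac12\,\|S_hu-\yb\|_{L^2(\Gamma)}^2
 +\frac\varrho2\,\|u\|_{L^2(\Omega)}^2 .
\]
It belongs to $Y_h$. Let $\mathbf K$, $\mathbf M$, and $\mathbf M_\Gamma$ be the
exact Gram matrices of a basis of $Y_h$ in $H^1(\Omega)$, $L^2(\Omega)$, and
$L^2(\Gamma)$, and let $\overline{\mathbf y}$ be the load vector of the target.
The state-based form of the method is
\begin{equation}\label{system}
 \big[\mathbf M_\Gamma+\varrho\,\mathbf K\mathbf M^{-1}\mathbf K\big]\mathbf y
 =\overline{\mathbf y},\qquad \mathbf u=\mathbf M^{-1}\mathbf K\mathbf y .
\end{equation}

\begin{lemma}\label{ritz}
For $p=S^*\phi$ and $w\in L^2(\Omega)$,
\begin{align}
 \|v-R_hv\|_{L^2(\Gamma)}&\le c\,h^{s-1/2}\|v\|_{H^s(\Omega)}
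 \quad\text{for }v\in H^s(\Omega),\ s\in\{3/2,2\},\label{r1}\\
 \|p-R_hp\|_{H^1(\Gamma)}&\le c\,\|\phi\|_0,\label{r2}\\
 \|(S-S_h)w\|_0&\le c\,h^{3/2}\|w\|_{L^2(\Omega)}+c\,h\,\|Sw\|_1 .\label{r3}
\end{align}
\end{lemma}

\begin{proof}
By (A1) and interpolation,
$\|v-R_hv\|_{H^1(\Omega)}\le c\,h^{s-1}\|v\|_{H^s(\Omega)}$. Since
$\langle v-R_hv,\phi\rangle_\Gamma=\langle v-R_hv,p-R_hp\rangle_{H^1(\Omega)}$,
(F1) gives \eqref{r1}.

For \eqref{r2}, we shift $p$ inwards. Let $(\eta_k)$ be a partition of unity on
$\overline\Omega$ subordinate to charts and to one interior set. Let $e^{(k)}$
be the vertical direction of the chart, and $e^{(k)}=0$ for the interior set.
Then $p^h=\sum_k\eta_k\,p(\cdot+he^{(k)})$ satisfies
\[
 h^{-1/2}\|p-p^h\|_{H^1(\Omega)}+\|p^h\|_{H^1(\Gamma)}
 +h^{1/2}\|p^h\|_{H^2(\Omega)}\le c\,\|\phi\|_0 .
\]
The first term is bounded by means of $\|p\|_{H^{3/2}(\Omega)}$, and the second
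by means of $\cN\nabla p$. For the third, interior estimates reduce the claim to
$\int_{\dist>h/c}\dist(x,\Gamma)^{-2}|\nabla p|^2\,dx\le c\,h^{-1}\|\phi\|_0^2$,
which again follows from the bound on $\cN\nabla p$. Applying (A1) to $p^h$, we
find $v_h\in Y_h$ with
\[
 \|v_h\|_{H^1(\Gamma)}\le c\,\|\phi\|_0,\qquad
 \|R_hp-v_h\|_{H^1(\Omega)}\le\|p-v_h\|_{H^1(\Omega)}\le c\,h^{1/2}\|\phi\|_0 .
\]
Now (A2) and (F1) give \eqref{r2}.

By \eqref{green}, the state of $w$ is $y=\Phi*(\chi\Delta y)-\cD Sw$. The first
term is bounded in $H^2(\Omega)$ by $c\|w\|_{L^2(\Omega)}$. The second is bounded
in $H^{3/2}(\Omega)$ by $c\|Sw\|_1$, due to (F2) and Lemma \ref{scale}. Hence
\eqref{r3} follows from \eqref{r1}.
\end{proof}

\begin{theorem}\label{fem}
Assume {\rm(A1)} and {\rm(A2)}, let $\varrho=h^3$ be small, and put
$E_h=J_\varrho(u_{\varrho h})+J_{\varrho h}(u_{\varrho h})$.
\begin{itemize}
\item[\rm(a)] For every $\yb\in L^2(\Gamma)$, we have $E_h\le c\,K_1(h)^2$. Thus
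$E_h=O(h^{2\mu})$ if $\yb\in B^\mu_{2,\infty}(\Gamma)$, $0<\mu<1$.
\item[\rm(b)] For every $\yb\in C^\infty(\R^d)$, we have
$E_h\le c\,\cB_{3/2}(h,\Gamma)^2$.
\item[\rm(c)] If $\yb\in C^\infty(\R^d)$ is nondegenerate on $\Gamma$, then
$E_h\le c\,J_\varrho(u_\varrho)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first find a control $\ut$ with
\begin{equation}\label{good}
 \tn{\yb-S\ut}+h^{3/2}\|\ut\|_{L^2(\Omega)}+\|(S-S_h)\ut\|_0\le c\,\eta ,
\end{equation}
where $\eta=K_1(h)$ in case (a) and $\eta=\cB_{3/2}(h,\Gamma)$ in case (b). In
case (a), take $\ut=0$. In case (b), take $\ut$ from Lemma \ref{comparison} with
$\tau=0$. Its state is $\yt-S^*\partial_n\yt$, so for $p=S^*\phi$
\[
 \langle(S-S_h)\ut,\phi\rangle_\Gamma
 =\langle\yt-R_h\yt,\phi\rangle_\Gamma-\langle\partial_n\yt,p-R_hp\rangle_\Gamma .
\]
By \eqref{c1}, \eqref{c2}, \eqref{r1}, and \eqref{r2}, both terms are bounded by
$c\,\eta\|\phi\|_0$. This proves \eqref{good}.

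From \eqref{JK}, \eqref{Kup}, and \eqref{good} we get
$J_\varrho(u_\varrho)\le c\,\eta^2$. Hence $w=u_\varrho-\ut$ satisfies
$\tn{Sw}+h^{3/2}\|w\|_{L^2(\Omega)}\le c\,\eta$, and
\[
 h\,\|Sw\|_1\le h\,\|QSw\|_1+h^{3/2}\|Sw\|_{3/2}\le c\,\eta .
\]
With \eqref{r3} and \eqref{good}, this gives $\|(S-S_h)u_\varrho\|_0\le c\,\eta$.
Therefore
\begin{equation}\label{discrete}
 J_{\varrho h}(u_{\varrho h})\le J_{\varrho h}(u_\varrho)\le c\,\eta^2 .
\end{equation}

It remains to pass to the exact state of $u_{\varrho h}$. For any
$w\in L^2(\Omega)$, insert
$\|Sw\|_1\le\|Sw\|_0^{1/3}\|w\|_{L^2(\Omega)}^{2/3}$ into \eqref{r3} and use
Young's inequality. This gives
$\|(S-S_h)w\|_0\le\frac12\|Sw\|_0+c\,h^{3/2}\|w\|_{L^2(\Omega)}$, and so
\[
 \|Sw\|_0\le2\,\|S_hw\|_0+c\,h^{3/2}\|w\|_{L^2(\Omega)} .
\]
For $w=u_{\varrho h}-u_\varrho$, the right-hand side is at most $c\,\eta$ by
\eqref{discrete}. Thus $J_\varrho(u_{\varrho h})\le c\,\eta^2$, which proves (a)
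and (b). Part (c) is trivial for a zero trace. Otherwise it follows from (b),
Theorem \ref{main}, and \eqref{JK}.
\end{proof}

\section{Examples}

We first consider a Lipschitz polytope, convex or not. Assume that $\yb$ is
smooth and that, at some interior point of an edge, $\partial_n\yb$ has the same
strict sign on the two adjacent, non-coplanar facets. For $d=2$ it suffices that
$\nabla\yb\ne0$ at one corner. Then $\yb$ is nondegenerate on a neighborhood $G$
of this point. For small $r$, the number $\beta(x,r)$ vanishes at distance
greater than $cr$ from the edges. In $G$, it is bounded below within distance
$r/2$ of the edge. The integrals of $\beta^2$ over $G$ and over $\Gamma$ are
therefore both comparable to $r$. We claim that, as $\varrho\to0$,
\begin{equation}\label{poly}
 \|y_\varrho-\yb\|_{L^2(\Gamma)}\simeq h^{3/2},\qquad
 \|u_\varrho\|_{L^2(\Omega)}^2\simeq|\log h|,\qquad
 J_\varrho(u_{\varrho h})\simeq J_\varrho(u_\varrho)\simeq h^3|\log h| .
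\end{equation}
The last statement follows from Theorems \ref{main} and \ref{fem}(b). Theorem
\ref{main} also gives $K_{7/4}(h)^2\simeq h^3$, so the error is $O(h^{3/2})$ by
\eqref{tail}. Splitting the sum \eqref{Kdef} at $h\lambda_i=\varepsilon$, where
$h\le\varepsilon<1$, we get
\[
 h^3\le c\,\varepsilon^{7/2}K_{7/4}(h/\varepsilon)^2+c\,\varepsilon^{-6}K_3(h)^2
 \le c\,\varepsilon^{1/2}h^3+c\,\varepsilon^{-6}K_3(h)^2 .
\]
A small fixed $\varepsilon$ gives the lower bound for the error. The estimate of
the control then follows from \eqref{cost}.

The three targets on the unit cube used in \cite{LLSY} behave as follows under
$L^2$ regularization. The target $\cos(\pi x_1)\cos(\pi x_2)\cos(\pi x_3)$ has a
vanishing normal derivative and is reachable, although $n\notin H^{1/2}(\Gamma)$.
So the nondegeneracy assumption in Theorem \ref{main} cannot simply be dropped.
The target $x_1^2-\frac12x_2^2-\frac12x_3^2$ has the normal derivative $-1$ on
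both faces at the edge $x_2=x_3=1$. Hence \eqref{poly} applies, and the order
$3/2$ is already that of the continuous problem. The discontinuous target
belongs to $B^{1/2}_{2,\infty}(\Gamma)$, and Theorem \ref{fem}(a) gives the
order $1/2$.

The smoothness of the target is also needed in Theorem \ref{fem}(c). On an
L-shaped domain, let $\yb$ be the trace of the corner singularity
$r^{2/3}\cos(2\varphi/3)$ times a radial cutoff. This target is reachable, so
$J_\varrho(u_\varrho)\le c\,h^3$. On a quasi-uniform triangulation, the boundary
element at the corner forces $J_{\varrho h}(u_{\varrho h})\ge h^{7/3}/c$ for
piecewise linear functions.

Finally, a Lipschitz Jordan curve has $n\in H^{1/2}(\Gamma)$ exactly when it is
a Weil--Petersson curve \cite{Bishop}. By Corollary \ref{rates}, the single
target $x_1$ is therefore reachable on a simply connected planar Lipschitz
domain if and only if the boundary belongs to this class.

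\section{Conclusions and Outlook}

For smooth nondegenerate targets, the best balance of accuracy and $L^2$ cost is
determined by the flatness of the boundary at the scales above
$h=\varrho^{1/3}$. Continuous finite elements of this mesh size attain the
balance up to a constant on every bounded Lipschitz domain, with the Neumann
condition treated as a natural one.

Several questions remain. The constant in the lower bound comes from a
compactness argument and is not explicit. Corollary \ref{rates} does not cover
$s\ge1$, and the part of $\Gamma$ where the target degenerates enters only the
upper bound. Theorem \ref{fem} controls the whole cost functional, so it gives
no discrete tracking order above $3/2$. Quadrature on cut cells and fast solvers
for \eqref{system} have not been considered here.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

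We prove Lemma \ref{key}. Constants now depend only on $d$ and $L$ unless
indicated otherwise. The sets $Z_r^\pm$ are star-shaped with respect to balls of
radius $r/2$, so they are uniformly Lipschitz after scaling. We use the
following classical facts for such a domain $Z$ of unit size; see
\cite{Kenig,Necas}.
\begin{itemize}
\item[(H1)] The harmonic function $z$ with boundary values $g$ satisfies
$\|z\|_{L^2(Z)}\le c\|g\|_{L^2(\partial Z)}$ and
$\|\partial_nz\|_{L^2(\partial Z)}\le c\|g\|_{H^1(\partial Z)}$.
\item[(H2)] Harmonic measure and surface measure have the same null sets. A
bounded harmonic function has nontangential limits almost everywhere, and it is
their integral against harmonic measure.
\item[(H3)] Harmonic functions that vanish on a part of $\partial Z$ are locally
H\"older continuous up to that part, with uniform bounds. The same holds for
the quotient of two of them if the denominator is positive.
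\end{itemize}

We take $x=0$ and write $\Gamma$ for the graph of $f$. A pair $(f,V)$ is called
\emph{admissible} if $f$ is $L$-Lipschitz with $f(0)=0$, and $V:\R^d\to\R^d$ is
continuous, satisfies \eqref{zyg}, and solves
$\Delta V=\nabla\chi_{\{x_d>f\}}$ in $Z_1$. Then $V\in H^1_{\rm loc}(Z_1)$.
Admissibility is preserved when an affine map is subtracted from $V$, and under
the scaling $(f(r\,\cdot)/r,V(r\,\cdot)/r)$, $r\le1$. With $V=(V',V_d)$, put
\[
 \{w\}_r^2=r^{-d-2}\int_{Z_r}|w|^2\,dx,\qquad
 \cE(r)=\min_{a\in\R^{d-1},\,\ell}\{V'+aV_d-\ell\}_r,\qquad
 \delta(r)=\delta(V;0,r).
\]
By \eqref{zyg}, $\cE$ and $\delta$ are bounded by $c$. The equation for $V$
gives
\begin{equation}\label{slope}
 \int_{Z_1}(V'+aV_d-\ell)\,\Delta\varphi\,dx
 =\int(a-\nabla f)\,\varphi(x',f(x'))\,dx'
 \quad\text{for }\varphi\in C_0^\infty(Z_1).
\end{equation}
Choosing $\varphi$ independent of $x_d$ for $|x_d|\le L$, we see that
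$|a|\le L+c\,\{V'+aV_d-\ell\}_1$. The minimum $\cE(1)$ is thus attained, at some
$a$ with $|a|\le c$. Let $\ell$ attain $\delta(1)$, and put
\[
 v=V-\ell,\qquad z=v'+a\,v_d .
\]
The set $Z_1^-$ contains a fixed ball, on which $[\,\cdot\,]_1$ controls affine
functions. Comparison with the affine functions in \eqref{zyg} and in $\cE(1)$
therefore yields
\begin{equation}\label{normal}
 \sup_{Z_1}|v|\le c,\qquad [z]_1\le c\,\delta(1),\qquad
 \{z\}_1\le c\,\big(\cE(1)+\delta(1)\big).
\end{equation}

\begin{lemma}\label{A1}
Every admissible pair satisfies $b(0,1/2)\le c\,(\cE(1)+\delta(1))$.
\end{lemma}

\begin{proof}
By \eqref{normal} and Fubini's theorem, there is $t\in(1/2,1)$ such that
$\|z\|_{L^2(\partial Z_t^\pm)}\le c\,(\cE(1)+\delta(1))$. Let $\psi$ be smooth
with support in $B'=\{|x'|<1/2\}$. Let $\varphi\in H_0^1(Z_t)$ be harmonic in
$Z_t^+$ and $Z_t^-$, and equal to $\psi(x')$ on $\Gamma$. The weak form of
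\eqref{slope} and (H1) give
\[
 \Big|\int(a-\nabla f)\,\psi\,dx'\Big|
 =\Big|\sum_\pm\int_{\partial Z_t^\pm}z\,\partial_n\varphi\,ds\Big|
 \le c\,\big(\cE(1)+\delta(1)\big)\,\|\psi\|_{H^1(B')} .
\]
Now apply Ne\v{c}as' inequality
$\min_{\kappa\in\R}\|w-\kappa\|_{L^2(B')}\le c\|\nabla w\|_{H^{-1}(B')}$ to
$w=f-a\cdot x'$.
\end{proof}

\begin{lemma}\label{A2}
There is $\theta_0\in(0,1/4]$ with the following property. Let $(f,v)$ be
admissible with $v=0$ in $Z_1^-$. Let $w$ be continuous in $Z_{1/2}$, harmonic
in $Z_{1/2}^+$, and zero in $Z_{1/2}^-$, with $|w|\le1$. Then there is
$\kappa\in\R$ such that $|w-\kappa v_d|\le c\,|x|^2$ in $Z_{\theta_0}$.
\end{lemma}

\begin{proof}
Every small ball centered on $\Gamma\cap Z_{3/4}$ contains a ball of comparable
radius on which $v=0$. Hence \eqref{zyg} gives $|v|\le c\,(x_d-f(x'))$ in
$Z^+_{3/4}$. Interior estimates then give $|\nabla v|\le c$ in $Z_{1/2}$.

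Consider a point of $\Gamma\cap Z_{1/2}$ at which $f$ is differentiable and
$\nabla v$ has a nontangential limit. Let $\nu$ be the upward unit normal there.
The blow-up of $v$ at this point is continuous, linear for $\nu\cdot x>0$, and
zero for $\nu\cdot x<0$. Its Laplacian is $\nabla\chi_{\{\nu\cdot x>0\}}$, so it
equals $\nu\,(\nu\cdot x)_+$. Consequently,
\begin{equation}\label{limit}
 \partial_dv\to\frac{(-\nabla f,1)}{1+|\nabla f|^2}
 \quad\text{nontangentially, almost everywhere on }\Gamma\cap Z_{1/2}.
\end{equation}
By (H3), the harmonic measure of $\partial Z_{1/2}^+\setminus\Gamma$ at $x$ is at
most $c|x|^\alpha$ for some $\alpha>0$. So (H2) and \eqref{limit} imply
$\partial_dv_d\ge1/(2+2L^2)$ in $Z_{r_1}^+$ for some $r_1=r_1(d,L)$. There we
have $v_d\simeq x_d-f(x')$.

By (H3), $v'/v_d$ is uniformly H\"older continuous near $0$. By \eqref{limit},
its boundary values are $-\nabla f$ almost everywhere. Thus $\nabla f$ is
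uniformly H\"older continuous near $0$. On a $C^{1,\alpha}$ domain, the quotient
in (H3) is of class $C^{1,\alpha}$ with uniform bounds \cite[Theorem 1.1]{DS}.
Hence $|w/v_d-\kappa|\le c|x|$ near $0$, where $\kappa$ is the value of the
quotient at $0$.
\end{proof}

\begin{lemma}\label{A3}
There is $c_1$ such that for every $\theta\in(0,\theta_0]$ and all admissible
pairs
\[
 \cE(\theta)\le c_1\theta\,\cE(1)+C(\theta)\,\delta(1).
\]
\end{lemma}

\begin{proof}
Suppose that there are admissible pairs with
$\cE_k(\theta)>c_1\theta\,\varepsilon_k+k\,\delta_k(1)$, where
$\varepsilon_k=\cE_k(1)\le c$. Since
$\cE_k(\theta)\le\theta^{-1-d/2}\varepsilon_k$, we have $\varepsilon_k>0$ and
$\delta_k(1)/\varepsilon_k\to0$. Define $a_k$, $v_k$, and $z_k$ as in
\eqref{normal}. By \eqref{zyg} and \eqref{normal}, the $v_k$ are locally bounded
and equicontinuous. A subsequence of $(f_k,v_k)$ thus converges locally
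uniformly to an admissible pair $(f,v)$, and $v=0$ in $Z_1^-$.

The functions $w_k=z_k/\varepsilon_k$ are harmonic off the graphs $\Gamma_k$,
and they satisfy $\{w_k\}_1\le c$ and $[w_k]_1\to0$. Let
$\eta\in C_0^\infty(Z_1)$ equal one on $Z_{3/4}$. On the part of $Z_1$ above
$\Gamma_k$, subtract from $w_k$ the harmonic function with boundary values
$\eta w_k$. By (H1), this function tends to zero in $L^2$. Extend the remainder
by zero below $\Gamma_k$. Its modulus is subharmonic in $Z_{3/4}$, hence bounded
by $c$ in $Z_{2/3}$. By (H3), the remainder is uniformly H\"older continuous in
$Z_{1/2}$.

Along a further subsequence, $w_k$ therefore converges in $L^2(Z_{1/2})$ to a
continuous function $w$. This limit is harmonic in $Z_{1/2}^+$ and zero in
$Z_{1/2}^-$, and $|w|\le c$. Lemma \ref{A2}, applied to each component, gives
$\kappa\in\R^{d-1}$ with $\{w-\kappa v_d\}_\theta\le c_*\theta$, where
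$c_*=c_*(d,L)$. Using the slope $a_k-\varepsilon_k\kappa$ in the definition of
$\cE_k(\theta)$, we find
\[
 \cE_k(\theta)\le\varepsilon_k\,\{w_k-\kappa\,(v_k)_d\}_\theta
 \le\varepsilon_k\,\big(c_*\theta+o(1)\big).
\]
This is a contradiction if $c_1=2c_*$.
\end{proof}

\begin{lemma}\label{A4}
Let $(f,V)$ be admissible, and let $V$ be the gradient of a harmonic function in
$Z_1^-$. Let $\xi$ be as in Lemma \ref{key}, and put
$\delta_\xi(r)=\delta(\xi\cdot V;0,r)$. Then, for $0<\theta\le1/4$,
\[
 \delta(\theta)\le c_2\theta\,\delta(1)+C(\theta)\,\delta_\xi(1).
\]
\end{lemma}

\begin{proof}
If $d=2$, then $V_1-iV_2$ is holomorphic in $Z_1^-$. A constant rotation of the
values of $V$ is thus again the gradient of a harmonic function, and it has the
same $\delta$. The argument below uses only this property and continuity, so
for $d=2$ we may assume $\xi=e_2$.

Subtract from $V$ its first-order Taylor polynomial at $(0,-5L)$. The result is
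$\nabla W$ with $W$ harmonic in $Z_1^-$. Interior estimates give
\[
 [\nabla W]_1\le c\,\delta(1),\qquad[\partial_\xi W]_1\le c\,\delta_\xi(1).
\]
Let $\pi$ be the projection along $\xi$ onto the plane $P=\{x_d=-5L\}$. For
$x\in Z_1^-$ it changes $x'$ by less than $1/16$. On
$Z_1^-\cap\{|x'|<3/4\}$, write $W=W_0+W_1$ with $W_0=W\circ\pi$. Interior
estimates give $|D^3W_0|\le c\,\delta(1)$, and hence
$\delta(\nabla W_0;0,\theta)\le c\,\theta\,\delta(1)$.

We have $W_1=0$ on $P$ and $\partial_\xi W_1=\partial_\xi W$. Interior estimates
for $\partial_\xi W$ thus give $|\nabla W_1|+|D^2W_1|\le c\,\delta_\xi(1)$ on
$P$. Since $\Delta W_1=-\Delta W_0$ is constant along $\xi$, the bound
$|\Delta W_1|\le c\,\delta_\xi(1)$ holds throughout. We now use the Rellich
identity
\[
 \Div\big(\xi\,|\nabla W_1|^2-2\,\partial_\xi W_1\nabla W_1\big)
 =-2\,\partial_\xi W_1\,\Delta W_1 .
\]
Multiply it by $m=\eta(\pi x)^2\exp(-x_d)$, where $\eta$ is a cutoff on $P$ that
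equals one for $|x'|\le1/2$ and vanishes for $|x'|\ge5/8$. Integrate over
$D=\{-5L<x_d<f(x')\}$, noting that $\nabla W_1$ is continuous up to $\Gamma$. We
have $\partial_\xi m=-\xi_dm$ and $|\nabla m|\le c\sqrt m$, and the upward normal
of $\Gamma$ satisfies $\xi\cdot\nu\ge1/c$. Young's inequality therefore gives
\[
 \int_\Gamma m\,|\nabla W_1|^2\,ds+\int_Dm\,|\nabla W_1|^2\,dx
 \le c\,\delta_\xi(1)^2 .
\]
Thus $[\nabla W_1]_\theta\le C(\theta)\,\delta_\xi(1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
After scaling, Lemmas \ref{A1}, \ref{A3}, and \ref{A4} apply to
$V=\nabla\Phi*\chi$ at every radius $R\le r_0$. Choose $\theta\le\theta_0$ with
$2\max\{c_1,c_2\}\,\theta\le\theta^\gamma$. Put $N=\cE+\Lambda\delta$, where
$\Lambda\ge1$ is so large that the constant in Lemma \ref{A3} satisfies
$C(\theta)\le\Lambda\theta^\gamma/2$. Then
\[
 N(\theta R)\le\theta^\gamma N(R)+c\,\delta_\xi(R),\qquad N(R)\le c .
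\]
For $R_k=\theta^kr_0/2$, iteration gives
\[
 N(R_k)\le c\,\theta^{k\gamma}+c\sum_{j<k}\theta^{(k-j)\gamma}\,\delta_\xi(R_j).
\]
Given $r\le r_0/4$, choose $k$ with $R_{k+1}<2r\le R_k$. By Lemma \ref{A1},
$b(0,r)\le c\,b(0,R_k/2)\le c\,N(R_k)$. Finally,
$\delta_\xi(R_j)\le c\int_{R_j}^{2R_j}\delta_\xi(R)\,dR/R$, and these intervals
are disjoint subsets of $[r,r_0]$. The asserted estimate follows.
\end{proof}

\end{document}
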